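# A Short Proof of Consistency for Partially Observed Trajectory Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory inference asks for the law of a stochastic process given only independent samples from its time marginals. For a latent diffusion seen through an observation map, Gu, Chien and Greenewald stated that the minimum entropy estimator is consistent, and argued by regularizing path laws with the heat flow. We give a short proof that uses no heat-flow regularization, curvature bound or dual problem. The limit of dense observations follows from continuity of the likelihood, and the limit of vanishing parameters from one comparison inequality. Read literally, the published statement is false. It needs three qualifications, concerning the meaning of observability, the almost sure convergence, and the relative speed of the two parameters. We prove it with these qualifications and show by counterexample that none can be dropped.

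## 1 Introduction

Many experiments see each member of a population only once. In single-cell sequencing, for instance, a cell is destroyed when it is measured, so the data are unpaired snapshots taken at different times. Lavenant et al. (2024) showed that such snapshots suffice to recover a gradient-driven diffusion, by minimizing a fitting term plus the relative entropy with respect to Brownian motion. Gu et al. (2025a) allow a known extra drift and observe only a function of the state. Their main result (Theorem 3.1, formally Theorem C.1) is the consistency of the corresponding estimator.

Their argument passes through more than a dozen intermediate results. These include heat kernel bounds, a dual formula for the least entropy compatible with a curve of marginals, a Bakry–Émery contraction of that quantity, and a smoothing operator on path laws.

Two observations make these steps unnecessary. First, the fitting term already contains a Gaussian kernel, so it is jointly continuous in the candidate law and the data. Second, the estimator can be compared directly with a law having the true observed marginals. The error in this comparison is the mean of a bounded additive functional of the path, and a second moment computation shows that it vanishes.

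The resulting proof covers reflecting boundaries and does not need the known drift to be divergence-free. It also identifies the limit when observability fails. Section 3.2 explains exactly how our statement differs from the published one.

**Related works** The closest arguments are those of Lavenant et al. (2024) and Gu et al. (2025a), and we know of no other proof of the theorem. Lavenant et al. smooth the data and leave the candidate unsmoothed, so their fitting term is not continuous. The term used here is due to Chizat et al. (2022), who left its statistical analysis open. Gu et al. (2025b) apply the consistency theorem to private data generation. Yao et al. (2025) obtain rates for the smoothed marginals when the samples carry Gaussian noise of a fixed, known size. Yao et al. (2026) study the stability of Schrödinger bridges with many prescribed marginals.

Several of our tools are borrowed. The identification of the diffusion from its marginals is the Girsanov argument of Lavenant et al. (2024) and Gu et al. (2025a), which has roots in Föllmer (1988) and Csiszár (1975). We add a treatment of the boundary term. The comparison inequality is the usual "basic inequality" of likelihood theory (van de Geer, 2000), and the covering bound comes from kernel regression (Devroye & Krzyżak, 1989). We prove each of these in the form needed.

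**Notation** We write $\mathcal P(\cdot)$ for probability measures, with the weak topology, and $H(\cdot|\cdot)$ for relative entropy. The latent space is $\mathcal X$, with normalized volume $\mathrm{vol}$. The path space is $\Omega=C([0,1]:\mathcal X)$, with canonical process $X$. A law $\mathbf R\in\mathcal P(\Omega)$ has marginals $\mathbf R_t$, and $g_\sharp$ denotes pushforward by $g$. We set $k_\sigma(z)=e^{-|z|^2/2\sigma^2}$ and $\mathcal N_\sigma=\mathcal N(0,\sigma^2I)$.

## 2 The Latent Model

Let $\mathbf P$ be the law of the solution of

$$dX_t=-\Xi(t,X_t)\,dt-\nabla\Psi(t,X_t)\,dt+\sqrt\tau\,dB_t+d\Phi_t,\qquad X_0\sim\mathbf P_0. \tag{1}$$

Here $\Phi$ is the normal reflection at the boundary of $\mathcal X$, if there is one (Tanaka, 1979). The field $\Xi$ and the constant $\tau>0$ are known, and $\Psi$ is not. The reference law $\mathbf W$ is that of (1) with $\Psi=0$ and $X_0\sim\mathrm{vol}$. We abbreviate $\mathcal H(\mathbf R)=H(\mathbf R|\mathbf W)$.

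We see only $Y_t=g(X_t)$, whose law is $\mathbf Q_t=g_\sharp\mathbf P_t$. For each $T$ we are given times $0\le t_1<\dots<t_T\le1$ and independent samples $Y_{i,j}\sim\mathbf Q_{t_i}$, $1\le j\le N_i$, where $N_i\ge1$. All of these depend on $T$. Put $t_0=0$, $t_{T+1}=1$ and $\Delta t_i=t_{i+1}-t_i$. The times *become dense* if $\max_{0\le i\le T}\Delta t_i\to0$.

**Definition 1** (Observability). The model is *observable* if every $\mathbf R\in\mathcal P(\Omega)$ with $\mathcal H(\mathbf R)\le\mathcal H(\mathbf P)$ and $g_\sharp\mathbf R_t=\mathbf Q_t$ for all $t$ satisfies $\mathbf R_t=\mathbf P_t$ for all $t$.

Gu et al. (2025a, Def. 1) assume that the observed marginals determine the latent ones. In the proof of their Theorem C.4 they apply this to an arbitrary path law. So understood, their assumption implies Definition 1.

**Theoretical assumptions** The following is in force throughout.

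**Assumption 2.1.** $\mathcal X$ is a connected compact smooth Riemannian manifold, or a compact convex subset of $\mathbb R^d$ with nonempty interior. The field $\Xi$ is bounded and Lipschitz, $\Psi$ is $C^2$, the map $g:\mathcal X\to\mathbb R^m$ is continuous, and $H(\mathbf P_0|\mathrm{vol})<\infty$.

Connectedness and a Euclidean observation space are implicit in Gu et al. (2025a), in their heat kernel lower bound and their Gaussian likelihood respectively.

Besides the theorems of Itô and Girsanov and the inequalities of Hoeffding and Pinsker, the proof uses three standard facts.

- **(F1)** $\mathcal H$ has compact sublevel sets and is strictly convex where finite (Dupuis & Ellis, 1997, §1.4).
- **(F2)** $\mathbb E_{\mathbf R}A\le\mathcal H(\mathbf R)+\log\mathbb E_{\mathbf W}e^A$ for bounded measurable $A$ (ibid.).
- **(F3)** Brownian motion on $\mathcal X$ has a strictly positive transition density (Hsu, 2002; Bass & Hsu, 1990, 1991). By Girsanov's theorem, the transition kernels of $\mathbf P$ and $\mathbf W$ are therefore equivalent to $\mathrm{vol}$.

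## 3 Minimum Entropy Estimation

### 3.1 The objective function

Let $D=[0,1]\times g(\mathcal X)$, a compact set. On $D$ define

$$\hat\nu_T=\sum_{i=1}^T\frac{\Delta t_i}{N_i}\sum_{j=1}^{N_i}\delta_{(t_i,Y_{i,j})},\qquad \nu_{\mathbf R}(dt,dy)=dt\;g_\sharp\mathbf R_t(dy),\qquad \nu=\nu_{\mathbf P}.$$

The map $\mathbf R\mapsto\nu_{\mathbf R}$ is affine and continuous. Since marginals are continuous in time, $\nu_{\mathbf R}=\nu$ means that $g_\sharp\mathbf R_t=\mathbf Q_t$ for every $t$.

For $\lambda,\sigma>0$ and a finite measure $\mu$ on $D$, set

$$p_{\mathbf R}(t,y)=\mathbb E_{\mathbf R}\,k_\sigma(Y_t-y),\qquad \mathcal F_\mu(\mathbf R)=\tau\mathcal H(\mathbf R)-\frac1\lambda\int_D\log p_{\mathbf R}\,d\mu. \tag{2}$$

The estimator $\mathbf R^{T,\lambda,\sigma}$ of Gu et al. (2025a) is the minimizer of $\mathcal F_{\hat\nu_T}$. We write $\mathbf R^{\lambda,\sigma}$ for the minimizer of $\mathcal F_\nu$.

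**Theorem 3.1** (Consistency; informal, see Thm. A.1). *Suppose the model is observable and the times become dense. Then*

$$\lim_{\sigma\to0,\ \lambda\to0}\Big(\lim_{T\to\infty}\mathbf R^{T,\lambda,\sigma}\Big)=\mathbf P,$$

*where $\sigma$ tends to zero first, or fast enough relative to $\lambda$. The inner limit always holds in probability. It holds almost surely if the gaps between the times are $o(1/\log T)$.*

### 3.2 Comparison with the published statement

The estimator is unchanged, and one sample per time still suffices. There are three qualifications.

1. Observability is understood as it is used in the published proof. Uniqueness only among diffusions with potentials in a given class $\mathcal C_\Psi$ is not enough.
2. Almost sure convergence needs a mild condition on the design. Equally spaced times satisfy it.
3. The parameter $\lambda$ may not vanish arbitrarily fast relative to $\sigma$.

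The third point is missed in the proof of Theorem C.17 of Gu et al. (2025a), which assigns zero fitting cost to a smoothed version of $\mathbf P$. That is correct for the fitting term of Lavenant et al. (2024), but not for (2). If the data are smoothed as well, the restriction disappears (Proposition A.7).

## 4 Counterexamples

Each example below satisfies the hypotheses of the published theorem, the first under the narrow reading of observability. The last two are fully observed, and their details are in Appendix B.

**Observability within a class** Take $\mathcal X=[-1,1]$, $g(x)=x^2$, $\Xi=0$ and $\mathcal C_\Psi=\{x\mapsto x\}$. Suppose two solutions of (1) have the same observed marginals. The difference $w$ of their latent marginals is odd in $x$, and $\partial_tw-\frac\tau2\partial_x^2w=\partial_xw$ in the interior. The left side is odd and the right side is even, so $\partial_xw=0$, and hence $w=0$. Thus the observations determine the latent marginals within this class.

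However, (2) is invariant under $X\mapsto-X$, and so is its unique minimizer. If $\mathbf P_0$ is uniform on $[0,1]$, no limit of the estimators equals $\mathbf P$.

**Slowly refining grids** Take

$$\mathcal X=[0,1],\quad g(x)=x,\quad \Xi=0,\quad\Psi=0,\quad\tau=1,\quad\mathbf P_0=\mathrm{vol}, \tag{3}$$

so that $\mathbf P=\mathbf W$. There is a design with gaps $O(1/\log T)$ for which, almost surely, the inner limit does not exist (Proposition B.1).

**Vanishing regularization** In the model (3), there is a sequence $(\lambda_n,\sigma_n)\to(0,0)$ along which $\mathbf R^{\lambda_n,\sigma_n}\not\to\mathbf P$ (Proposition B.2). The reason is that the likelihood tries to deconvolve noise that the data do not contain. For very small $\lambda$ this opens gaps in the marginals, and the paths stop crossing them.

## 5 Conclusion

Consistency of the minimum entropy estimator follows from compactness, Girsanov's theorem and one kernel estimate. The proof gives no explicit rate for how small $\sigma$ must be relative to $\lambda$. Finding the sharp relation for regular observation maps is a natural next question.

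## Appendix A: Proof of Consistency

By Girsanov's theorem, $\mathcal H(\mathbf P)=H(\mathbf P_0|\mathrm{vol})+\frac1{2\tau}\mathbb E_{\mathbf P}\int_0^1|\nabla\Psi|^2dt<\infty$. By (F1), $\mathcal H$ therefore has a unique minimizer $\mathbf P^*$ on the closed convex set $\{\mathbf R:\nu_{\mathbf R}=\nu\}$.

**Theorem A.1** (Consistency; formal version of Thm. 3.1). *Suppose the times become dense, and let $v_T=\sum_{i=1}^T(\Delta t_i)^2/N_i$, which is at most $\max_i\Delta t_i$.*

1. *As $T\to\infty$, $\mathbf R^{T,\lambda,\sigma}\to\mathbf R^{\lambda,\sigma}$ in probability. If $v_T\log T\to0$, the convergence holds almost surely, simultaneously for all $\lambda,\sigma>0$.*
2. *There is a function $\varepsilon(\sigma)$, depending only on the model and tending to $0$ with $\sigma$, such that $\mathbf R^{\lambda,\sigma}\to\mathbf P^*$ whenever $\sigma\to0$, $\lambda\to0$ and $\varepsilon(\sigma)/\lambda\to0$.*
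3. *$\mathbf P^*=\mathbf P$ if and only if the model is observable.*

*Proof.* Part 1 holds because the minimizer of $\mathcal F_\mu$ is continuous in $\mu$ (Proposition A.3) and $\hat\nu_T\to\nu$ (Lemma A.4).

For part 2, write $\mathbf R=\mathbf R^{\lambda,\sigma}$ and $u=p_{\mathbf R}/p_{\mathbf P}$. Since $p_{\mathbf P^*}=p_{\mathbf P}$, the inequality $\mathcal F_\nu(\mathbf R)\le\mathcal F_\nu(\mathbf P^*)$ reads

$$\lambda\tau\mathcal H(\mathbf R)-\int\log u\,d\nu\le\lambda\tau\mathcal H(\mathbf P^*).$$

We have $-\log u\ge2(1-\sqrt u)=(1-\sqrt u)^2-(u-1)$. Proposition A.5 with $f=1$ gives $\int(u-1)\,d\nu\le\varepsilon\,(1+\mathcal H(\mathbf R))$, where $\varepsilon:=\varepsilon_1(\sigma)\to0$. Hence

$$(\lambda\tau-\varepsilon)\,\mathcal H(\mathbf R)+\int(1-\sqrt u)^2\,d\nu\le\lambda\tau\mathcal H(\mathbf P^*)+\varepsilon. \tag{4}$$

In the stated regime, (4) shows that $\limsup\mathcal H(\mathbf R)\le\mathcal H(\mathbf P^*)$. It also shows that $\sqrt u\to1$ in $L^2(\nu)$, so $u\to1$ in $L^1(\nu)$. Proposition A.5, now for every $f$, gives $\nu_{\mathbf R}\to\nu$. By (F1) the laws $\mathbf R$ eventually lie in a compact set, and every limit point $\bar{\mathbf R}$ satisfies $\nu_{\bar{\mathbf R}}=\nu$ and $\mathcal H(\bar{\mathbf R})\le\mathcal H(\mathbf P^*)$. Thus $\bar{\mathbf R}=\mathbf P^*$.

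For part 3, note that $\mathcal H(\mathbf P^*)\le\mathcal H(\mathbf P)$. Observability then gives $\mathbf P^*_t=\mathbf P_t$ for all $t$, and Proposition A.2 gives $\mathbf P^*=\mathbf P$. Conversely, if $\mathbf P^*=\mathbf P$, then $\mathbf P$ is the only law satisfying the hypotheses of Definition 1. ∎

### A.1 Identifying the SDE from its marginals

**Proposition A.2** (cf. Lavenant et al., 2024, Thm. 2.1; Gu et al., 2025a, Thm. C.4). *If $\mathbf R_t=\mathbf P_t$ for all $t$ and $\mathcal H(\mathbf R)\le\mathcal H(\mathbf P)$, then $\mathbf R=\mathbf P$.*

*Proof.* Apply Girsanov's theorem, and eliminate the stochastic integral using Itô's formula for $\Psi(t,X_t)$. This gives

$$\log\frac{d\mathbf P}{d\mathbf W}=\log\frac{d\mathbf P_0}{d\mathrm{vol}}(X_0)+\frac1\tau\Big(\Psi(0,X_0)-\Psi(1,X_1)+\int_0^1U(t,X_t)\,dt\Big)+L_1, \tag{5}$$

where $U=\partial_t\Psi-\langle\Xi,\nabla\Psi\rangle-\frac12|\nabla\Psi|^2+\frac\tau2\Delta\Psi$ and $L_t=\frac1\tau\int_0^t\langle\nabla\Psi,d\Phi\rangle$. Every term on the right other than $L_1$ is integrable, with the same mean, under $\mathbf R$ and $\mathbf P$. If there is no boundary, then $L=0$ and we are done:

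$$H(\mathbf R|\mathbf P)=\mathcal H(\mathbf R)-\mathbb E_{\mathbf R}\log\frac{d\mathbf P}{d\mathbf W}=\mathcal H(\mathbf R)-\mathcal H(\mathbf P)\le0.$$

If there is a boundary, we replace $L_1$ by a sum of functions of single positions. Choose a smooth $\phi$ whose derivative along every inward unit normal is at least $1$. For a convex set containing the ball $B(x_0,r)$, take $-|x-x_0|^2/2r$. For a manifold, extend the distance to the boundary from a collar. Itô's formula for $\phi(X_t)$ bounds the variation of $\Phi$ by a constant plus a martingale of bounded quadratic variation. So the total variation $\ell$ of $L$ has all exponential moments under (1), uniformly in the starting time and point.

For $0\le i<n$ let $\eta_i=L_{(i+1)/n}-L_{i/n}$, and define the bounded functions $c_i(x)=\log\mathbb E_{\mathbf P}[e^{-\eta_i}\mid X_{i/n}=x]$. By the Markov property,

$$\mathbf P^n=\prod_ie^{-\eta_i-c_i(X_{i/n})}\cdot\mathbf P$$

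is a probability measure. Its log-density with respect to $\mathbf W$ is (5) with $-\sum_ic_i(X_{i/n})$ in place of $L_1$, and so has the same mean under $\mathbf R$ and $\mathbf P$. Hence $H(\mathbf R|\mathbf P^n)-H(\mathbf P|\mathbf P^n)=\mathcal H(\mathbf R)-\mathcal H(\mathbf P)\le0$. Using $\log x\le x-1$,

$$H(\mathbf R|\mathbf P^n)\le H(\mathbf P|\mathbf P^n)\le\sum_i\mathbb E_{\mathbf P}\big[\eta_i+e^{-\eta_i}-1\big]\le\mathbb E_{\mathbf P}\big[\ell e^{\ell}\max_i|\eta_i|\big].$$

The right side tends to $0$ by continuity of $L$ and dominated convergence. By Pinsker's inequality, $\mathbf P^n$ converges to both $\mathbf R$ and $\mathbf P$. ∎

### A.2 Dense observations: taking $T\to\infty$

**Proposition A.3** (cf. Gu et al., 2025a, Thm. C.5). *Fix $\lambda,\sigma>0$. Then $\mathcal F_\mu$ has a unique minimizer, which depends continuously on $\mu$.*

*Proof.* The function $(\omega,t,y)\mapsto k_\sigma(g(\omega_t)-y)$ is continuous on $\Omega\times D$ and lies between a positive constant and $1$. So $-\log p_{\mathbf R}(t,y)$ is nonnegative, bounded, convex in $\mathbf R$ and continuous in $(\mathbf R,t,y)$. As $D$ is compact, $\mathbf R\mapsto\log p_{\mathbf R}$ is continuous into $C(D)$. The fitting term in (2) is therefore jointly continuous in $(\mathbf R,\mu)$. Existence and uniqueness now follow from (F1).

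Let $\mu_n\to\mu$, with minimizers $\mathbf R^n$. The sequence $\tau\mathcal H(\mathbf R^n)\le\mathcal F_{\mu_n}(\mathbf W)$ is bounded, so $(\mathbf R^n)$ is relatively compact. Along a subsequence converging to $\mathbf R$, we have for every $\mathbf S$

$$\mathcal F_\mu(\mathbf R)\le\liminf\mathcal F_{\mu_n}(\mathbf R^n)\le\lim\mathcal F_{\mu_n}(\mathbf S)=\mathcal F_\mu(\mathbf S).$$

So every limit point is the minimizer of $\mathcal F_\mu$. ∎

**Lemma A.4.** *If the times become dense, then $\hat\nu_T\to\nu$ in probability. The convergence is almost sure if $v_T\log T\to0$.*

*Proof.* For $f\in C(D)$, the mean of $\int f\,d\hat\nu_T$ is a Riemann sum of the continuous function $t\mapsto\int f(t,\cdot)\,d\mathbf Q_t$, so it tends to $\int f\,d\nu$. By Hoeffding's inequality, a deviation of size $\delta$ from the mean has probability at most $2\exp(-\delta^2/(2\|f\|_\infty^2v_T))$. This tends to $0$, and is summable if $v_T\log T\to0$. Apply this to a countable dense subset of $C(D)$. ∎

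### A.3 The kernel estimate

**Proposition A.5.** *For each $f\in C(D)$ there is a function $\varepsilon_f(\sigma)$, tending to $0$ with $\sigma$, such that whenever $\mathcal H(\mathbf R)<\infty$,*

$$\Big|\int f\,\frac{p_{\mathbf R}}{p_{\mathbf P}}\,d\nu-\int f\,d\nu_{\mathbf R}\Big|\le\varepsilon_f(\sigma)\,\big(1+\mathcal H(\mathbf R)\big).$$

*Proof.* By Fubini's theorem the difference equals $\mathbb E_{\mathbf R}A_\sigma$, where

$$A_\sigma=\int_0^1a_\sigma(t,Y_t)\,dt,\qquad a_\sigma(t,z)=\int\frac{k_\sigma(z-y)}{p_{\mathbf P}(t,y)}f(t,y)\,\mathbf Q_t(dy)-f(t,z).$$

*Step 1: $a_\sigma$ is uniformly bounded.* Tile $\mathbb R^m$ by the cubes $z+\sigma(j+[0,1)^m)$, $j\in\mathbb Z^m$. For $y$ in such a cube $B$, we have $p_{\mathbf P}(t,y)\ge e^{-m/2}\mathbf Q_t(B)$. Summing over the cubes of positive mass gives

$$\int\Big(1+\frac{|z-y|}\sigma\Big)\frac{k_\sigma(z-y)}{p_{\mathbf P}(t,y)}\,\mathbf Q_t(dy)\le e^{m/2}\sum_{j}\ \sup_{w\in j+[0,1)^m}(1+|w|)e^{-|w|^2/2}=:C_m<\infty. \tag{6}$$

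In particular $|a_\sigma|\le(C_m+1)\|f\|_\infty$.

*Step 2: $a_\sigma$ tends to zero weakly.* Let $h$ be Lipschitz. Since $\int k_\sigma(z-y)\,\mathbf Q_t(dz)=p_{\mathbf P}(t,y)$,

$$\int a_\sigma(t,z)h(z)\,\mathbf Q_t(dz)=\iint\frac{k_\sigma(z-y)}{p_{\mathbf P}(t,y)}f(t,y)\big(h(z)-h(y)\big)\,\mathbf Q_t(dy)\,\mathbf Q_t(dz).$$

By (6), the absolute value of this is at most $C_m\|f\|_\infty\mathrm{Lip}(h)\,\sigma$.

*Step 3: $A_\sigma\to0$ in $L^2(\mathbf W)$.* Let $0<s<t\le1$. By (F3), the law of $(X_s,X_t)$ under $\mathbf W$ is absolutely continuous with respect to $\mathbf P_s\otimes\mathbf P_t$. So the law of $(Y_s,Y_t)$ has a density $w$ with respect to $\mathbf Q_s\otimes\mathbf Q_t$, and

$$\mathbb E_{\mathbf W}\big[a_\sigma(s,Y_s)a_\sigma(t,Y_t)\big]=\iint a_\sigma(s,z)\,a_\sigma(t,z')\,w(z,z')\,\mathbf Q_s(dz)\,\mathbf Q_t(dz').$$

By Step 2, the right side tends to $0$ if $w$ is replaced by a finite sum of products $h(z)h'(z')$ of Lipschitz functions. Such sums are dense in $L^1(\mathbf Q_s\otimes\mathbf Q_t)$, so by Step 1 the same holds for $w$. Integrating over $(s,t)$ gives $\mathbb E_{\mathbf W}A_\sigma^2\to0$, by bounded convergence.

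*Step 4: passing from $\mathbf W$ to $\mathbf R$.* By (F2) applied to $\theta|A_\sigma|$, the claimed inequality holds with

$$\varepsilon_f(\sigma)=\inf_{\theta>0}\frac1\theta\max\big\{1,\ \log\mathbb E_{\mathbf W}e^{\theta|A_\sigma|}\big\}.$$

For fixed $\theta$ the logarithm tends to $0$, by Steps 1 and 3. Hence $\limsup_{\sigma\to0}\varepsilon_f(\sigma)\le1/\theta$ for every $\theta$. ∎

This completes the proof of Theorem A.1.

### A.4 Two other ways of taking $\sigma\to0$, $\lambda\to0$

**Proposition A.6** (Iterated limit). *For each $\lambda>0$ the limit $\lim_{\sigma\to0}\mathbf R^{\lambda,\sigma}$ exists, and $\lim_{\lambda\to0}\lim_{\sigma\to0}\mathbf R^{\lambda,\sigma}=\mathbf P^*$.*

*Proof.* The law $\mathbf R^{\lambda,\sigma}$ minimizes $\lambda\tau\mathcal H+\Lambda_\sigma$, where $\Lambda_\sigma(\mathbf R)=-\int\log(p_{\mathbf R}/p_{\mathbf P})\,d\nu$. By (4), its entropy stays bounded as $\sigma\to0$. Along a subsequence converging to $\mathbf R$, the inequality $-\log u\ge1+\varphi-e^\varphi u$ and Proposition A.5 give

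$$\liminf\Lambda_\sigma(\mathbf R^{\lambda,\sigma})\ge\sup_{\varphi\in C(D)}\Big\{1+\int\varphi\,d\nu-\int e^\varphi d\nu_{\mathbf R}\Big\}=H(\nu|\nu_{\mathbf R}).$$

Now let $\mathcal H(\mathbf S)$ and $H(\nu|\nu_{\mathbf S})$ be finite. By (F3), $\nu_{\mathbf S}=F\nu$ for some $F$, and $\log F\in L^1(\nu)$. Take $f=1$ in the definition of $a_\sigma$. Jensen's inequality and Steps 1 and 2 above give

$$\Lambda_\sigma(\mathbf S)\le-\int(1+a_\sigma)\log F\,d\nu\longrightarrow H(\nu|\nu_{\mathbf S}).$$

So every limit point minimizes the strictly convex functional $\mathbf R\mapsto\lambda\tau\mathcal H(\mathbf R)+H(\nu|\nu_{\mathbf R})$, and the limit exists. The second claim follows from part 2 of Theorem A.1, on choosing $\sigma$ small enough for each $\lambda$. ∎

**Proposition A.7** (Smoothed data). *If each empirical snapshot is convolved with $\mathcal N_\sigma$, then Theorem A.1 holds with no restriction on the relative speed of $\sigma$ and $\lambda$.*

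*Proof.* The integrand $-\log p_{\mathbf R}(t,y)$ is replaced by $-\int\log p_{\mathbf R}(t,y+z)\,\mathcal N_\sigma(dz)$. For $(t,y)\in D$ we have $0\le-\log p_{\mathbf R}(t,y+z)\le(\operatorname{diam}g(\mathcal X)+|z|)^2/2\sigma^2$. So the new integrand is again nonnegative, bounded, continuous and convex in $\mathbf R$, and part 1 is unchanged.

Comparing the limit $\mathbf R$ with $\mathbf P^*$ now gives

$$\lambda\tau\mathcal H(\mathbf R)+\int_0^1H(\mathbf Q_t*\mathcal N_\sigma\,|\,g_\sharp\mathbf R_t*\mathcal N_\sigma)\,dt\le\lambda\tau\mathcal H(\mathbf P^*).$$

Thus $\mathcal H(\mathbf R)\le\mathcal H(\mathbf P^*)$. By Pinsker's inequality, $\int f\,d(\nu_{\mathbf R}-\nu)=O(\sqrt\lambda+\sigma)$ for bounded Lipschitz $f$. As before, the only limit point is $\mathbf P^*$. ∎

## Appendix B: Details of the Counterexamples

Both results concern the model (3). Neither is used in Appendix A.

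### B.1 Slowly refining grids

For large $T$ let $n=\lfloor\log_3T\rfloor$. Use the times $1/n,\dots,(n-1)/n$, together with $T-n+1$ times in $[0,1/T]$. Take $N_i=1$, with samples independent across $T$, as in Gu et al. (2025a). The times become dense, and $v_T\log T\to\log3$.

Let $O_+$ and $O_-$ be the open sets of paths staying strictly above and strictly below $1/2$. Since $\mathbf P(O_+)>0$, the hypothesis below holds as soon as $\mathbf R^{\lambda,\sigma}$ is close to $\mathbf P$.

**Proposition B.1.** *If $\mathbf R^{\lambda,\sigma}(O_+)>0$, then almost surely $\mathbf R^{T,\lambda,\sigma}$ has no limit as $T\to\infty$.*

*Proof.* The last $n$ samples carry weight at least $1-1/T$. They all lie in $[2/3,1]$ with probability $3^{-n}\ge1/T$, so by the second Borel–Cantelli lemma this happens infinitely often. Almost surely, then, $\hat\nu_T$ has a limit point $\mu$ of mass one supported in $\{y\ge2/3\}$. By Lemma A.4, $\nu$ is also almost surely a limit point. By Proposition A.3, it suffices to show that $\mathbf R=\mathbf R^{\lambda,\sigma}$ does not minimize $\mathcal F_\mu$.

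By uniqueness, $\mathbf R$ is invariant under $X\mapsto1-X$. Let $\mathbf R^s=(1+s1_{O_+}-s1_{O_-})\mathbf R$. Symmetry gives $\mathcal H(\mathbf R^s)=\mathcal H(\mathbf R)+O(s^2)$. For $y\ge2/3$,

$$\partial_s\,p_{\mathbf R^s}(t,y)=\mathbb E_{\mathbf R}\big[1_{O_+}\big(k_\sigma(X_t-y)-k_\sigma(1-X_t-y)\big)\big]>0.$$

Hence $\mathcal F_\mu(\mathbf R^s)<\mathcal F_\mu(\mathbf R)$ for small $s>0$. ∎

### B.2 Vanishing regularization

Let $O=\{X_0<1/3,\ X_1>2/3\}$, an open set with $\mathbf P(O)>0$. By the portmanteau theorem, the next result rules out the unrestricted joint limit.

**Proposition B.2.** *For every $\sigma>0$, $\liminf_{\lambda\to0}\mathbf R^{\lambda,\sigma}(O)=0$.*

*Proof.* Constants may depend on $\sigma$ but not on $\lambda$. Write $\mathbf R=\mathbf R^{\lambda,\sigma}$ and $\rho=\int_0^1\mathbf R_t\,dt$. For $\mu\in\mathcal P([0,1])$ define

$$J(\mu)=-\int_0^1\log(k_\sigma*\mu)(y)\,dy,\qquad\mathcal E(\mu)=\frac12\int_0^1|\partial_x\sqrt\mu|^2\,dx,$$

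with $\mathcal E(\mu)=\infty$ unless $\mu$ has a density whose square root lies in $H^1$. The functional $J$ is convex and Lipschitz for the 1-Wasserstein distance. The functional $\mathcal E$, a multiple of the Fisher information, is convex and lower semicontinuous. The law $\mathbf R$ minimizes $\mathcal H(\mathbf R)+\lambda^{-1}\int_0^1J(\mathbf R_t)\,dt$.

*Step 1: comparison with stationary laws.* We claim that, for every $\mu$,

$$\mathcal E(\rho)\le\mathcal H(\mathbf R),\qquad \mathcal H(\mathbf R)+\frac{J(\rho)-J(\mu)}\lambda\le\mathcal E(\mu)+\log\big(2+4\mathcal E(\mu)\big). \tag{7}$$

The first bound is in the spirit of Donsker & Varadhan (1975). For continuous $f$, the top Neumann eigenvalue of $\frac12\partial_x^2+f$ is $\mathcal E^*(f)=\sup_\mu\{\int f\,d\mu-\mathcal E(\mu)\}$. The Feynman–Kac formula and (F2) give $\int f\,d\rho\le\mathcal H(\mathbf R)+\mathcal E^*(f)$. Taking the supremum over $f$ proves the bound, by convex duality.

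For the second, approximation in $H^1$ lets us assume $\mu=\phi^2$ with $\phi$ smooth and positive. Compare $\mathbf R$ with the stationary reflected diffusion with drift $\phi'/\phi$. It has marginals $\mu$ and entropy $\mathcal E(\mu)+H(\mu|\mathrm{vol})$. Now use the convexity of $J$ and the bound $\|\phi\|_\infty^2\le(1+\|\phi'\|_2)^2\le2+4\mathcal E(\mu)$.

*Step 2: an entropy bound.* Let the law of $\xi$ minimize $J$, and let $\zeta$ be independent of $\xi$ with density $2\sin^2\pi x$ on $[0,1]$. The law $\mu$ of $(1-\delta)\xi+\delta\zeta$ has $\mathcal E(\mu)\le\pi^2/(2\delta^2)$ and $J(\mu)\le\min J+C\delta$. Taking $\delta=\lambda^{1/3}$ in (7) gives

$$\mathcal H(\mathbf R)=O(\lambda^{-2/3}),\qquad J(\rho)\to\min J.$$

Pass to a sequence $\lambda\to0$ along which $\rho$ converges to a minimizer $\mu_*$ of $J$.

*Step 3: a gap in the marginals.* As in the theory of mixture likelihoods (Lindsay, 1983), put

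$$V_\mu(x)=1-\int_0^1\frac{k_\sigma(x-y)}{(k_\sigma*\mu)(y)}\,dy.$$

This is the derivative of $J$ at $\mu$ in the direction $\delta_x-\mu$. We have $\int V_\mu\,d\mu=0$ and, by convexity, $J(\rho)-J(\mu)\ge\int V_\mu\,d\rho$. Minimality gives $V_{\mu_*}\ge0$ on $[0,1]$, so $\mu_*$ is carried by the zeros of $V_{\mu_*}$. These are isolated, because $V_{\mu_*}$ is analytic on $\mathbb R$ and tends to $1$ at infinity.

Choose a closed interval $I'\subset(1/3,2/3)$ on which $V_{\mu_*}\ge2c>0$, and a closed interval $I$ of positive length in its interior. Let $\chi$ be smooth, with values in $[0,1]$, equal to $0$ on $I$ and to $1$ off $I'$. Set

$$\alpha=\int(1-\chi^2)\,d\rho,\qquad\mu=\frac{\chi^2\rho}{1-\alpha}.$$

Then $\alpha\to0$ and $\mu\to\mu_*$, so eventually $\alpha\le1/2$ and $V_\mu\ge c$ on $I'$. Therefore

$$J(\rho)-J(\mu)\ge\int V_\mu\,(1-\chi^2)\,d\rho\ge c\alpha.$$

With $\phi=\sqrt\rho$, integration by parts gives $\int|(\chi\phi)'|^2=\int\chi^2|\phi'|^2-\int\chi\chi''\phi^2$. By the first bound in (7), $\mathcal E(\mu)\le(1+2\alpha)(\mathcal H(\mathbf R)+C)$. The second bound and Step 2 then yield

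$$\alpha\,\big(c/\lambda-2\mathcal H(\mathbf R)\big)\le C\log(1/\lambda).$$

Hence $\rho(I)\le\alpha=O(\lambda\log(1/\lambda))$.

*Step 4: crossing is unlikely.* Let $\theta=\lambda^{5/6}$. A path in $O$ either spends time more than $\theta$ in $I$, or belongs to the set $G$ of paths that move a distance $|I|$ within some time interval of length $\theta$. By Markov's inequality, the first event has $\mathbf R$-probability at most $\rho(I)/\theta\to0$.

Reflected Brownian motion on $[0,1]$ is a 1-Lipschitz image of free Brownian motion. So $\mathbf W(G)\le C\theta^{-1}e^{-2b/\theta}$ for some $b>0$. Applying (F2) to $(b/\theta)1_G$ gives $\mathbf R(G)\le(\theta/b)(\mathcal H(\mathbf R)+C)=O(\lambda^{1/6})$. Thus $\mathbf R(O)\to0$. ∎
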